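# An Exponential Gap in Worst-Case Swarm Size between Common-Noise Consensus-Based Optimization with and without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing consensus-based optimization (SCBO) algorithm of Wei and Bian inserts a smoothing function into a finite particle system with common noise. We show that this changes the worst-case number of particles from exponential to polynomial in the dimension $d$. The objectives are convex and $O(d^4)$-Lipschitz, with a sharp minimizer in a fixed ball. Let $\lambda$, $\sigma$ and $\beta$ be the drift rate, noise intensity and inverse temperature. Without smoothing, for large $d$ and every $\beta\ge1$, a swarm of at most $e^{d/100}$ particles fails on some such objective in each of two settings. The first is any fixed initial swarm with a particle in the unit ball, with $\sigma^2\le\lambda/8$. The second is any rotation-invariant i.i.d. initialization, with $\sigma=0$. With smoothing, a number of particles polynomial in $d$ and $\log(1/\varepsilon)$ gives accuracy $\varepsilon$ on the whole class in both settings. This requires polynomially large $\beta$ and $\lambda/\sigma^2$, and a multiscale initial swarm of exponentially large radius. The upper bound extends to nonconvex objectives whose smoothing functions are convex on suitable sublevel sets. All results concern the continuous-time system.

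## 1 Introduction

Swarm methods are used for problems whose derivatives are unavailable or do not exist. Their usefulness in high dimension depends on how large the swarm has to be. We study this question for

$$\min_{x\in\mathbb R^d}f(x),$$

where $f$ is continuous, with global minimizer $x^*$ and minimum $f_{\min}$.

Consensus-based optimization (CBO) originates in [18]. Component-wise noise was introduced in [7], and Ha, Jin and Kim [12] let all particles share the same noise. The resulting system is

$$
\mathrm dx^i=-\lambda(x^i-m)\,\mathrm dt+\sigma(x^i-m)\odot\mathrm dW,\qquad
m=\sum_{j=1}^Nw_jx^j,\qquad
w_j=\frac{e^{-\beta g(x^j,t)}}{\sum_ke^{-\beta g(x^k,t)}},
\tag{1.1}
$$

where $\lambda,\beta>0$, $\sigma\ge0$, and $W$ is a Brownian motion in $\mathbb R^d$. We call (1.1) the *CBO algorithm* when $g=f$. The *SCBO algorithm* of Wei and Bian [19] takes $g(x,t)=\tilde f(x,\mu(t))$, where $\tilde f$ is a smoothing function of $f$ and $\mu(t)\downarrow0$. A discrete version appears in [20].

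In [19], smoothing serves to make Itô's formula applicable. The resulting estimate bounds $\operatorname{ess\,inf}f(x_\infty)$ at the consensus state $x_\infty$, so it gives no lower bound on the probability of success. In the two-dimensional comparisons reported there, the two algorithms perform about equally well. This leaves open whether smoothing makes the algorithm more powerful.

Other work does not settle this. The global convergence theorems in [4, 9] treat independent noises and allow nonsmooth objectives, but their constants are exponential in $\beta$, which grows with $d$. Particle-level analyses are given in [6, 12, 14]. The closest results on dimension dependence need separability. In [5], the complexity is exponential only in the largest block of an additively separable objective. In [8], a separating linear change of variables is estimated before CBO is run.

Let $\mathcal C(d,A)$ be the class of convex $A$-Lipschitz functions on $\mathbb R^d$ such that

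$$\|x^*\|\le2,\qquad f(x)-f_{\min}\ge\|x-x^*\|\quad\text{for all }x.$$

Table 1 summarizes our results for $A=C_*d^4$, where $C_*$ is an absolute constant and $d$ is large. Each conclusion holds with probability at least $0.9$.

**Table 1.** Swarm size and accuracy on $\mathcal C(d,C_*d^4)$.

| Algorithm | Initial data | Parameters | Conclusion |
|---|---|---|---|
| CBO (Theorem 4.4) | any fixed swarm meeting the unit ball | $\beta\ge1$, $\sigma^2\le\lambda/8$ | error $\ge1/2$ for some $f$ if $N\le e^{d/100}$ |
| CBO (Theorem 4.6) | i.i.d., any rotation-invariant law | $\beta\ge1$, $\sigma=0$ | error $\ge1/50$ for some $f$ if $N\le e^{d/100}$ |
| SCBO (Corollary 3.3) | one fixed swarm containing $0$ | $\beta,\ \lambda/\sigma^2\ge\mathrm{poly}(d,1/\varepsilon)$ | error $\le\varepsilon$ for every $f$, with $N=O(d^{11}\log(2/\varepsilon))$ |
| SCBO (Corollary 3.3) | i.i.d., one rotation-invariant law | $\beta\ge\mathrm{poly}(d,1/\varepsilon)$, $\sigma=0$ | error $\le\varepsilon$ for every $f$, with $N=O(d^{11}\log^2(2/\varepsilon))$ |

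Convex problems can be solved with polynomially many function values. The first two rows therefore describe a limitation of the dynamics, and raising or lowering the temperature within $\beta\ge1$ does not remove it. The last two rows use swarms whose radius is the exponential of a polynomial. They follow from Theorem 3.2, which needs convexity only on a sublevel set of each smoothed objective. For example, $O(d^3)$ particles, up to a logarithm, suffice for any rotation of a multimodal test function from [19].

Several ideas come from elsewhere. Descent along positive spanning sets, and its failure at kinks, are classical in direct search [15]. Smoothing was combined with direct search in [10], and dyadic search radii are used in [11]. Assumption 3.1 is in the spirit of graduated optimization [13]. Sharp ridges are standard test problems for evolution strategies [2], and the use of objectives that agree outside a set follows [16]. These arguments do not by themselves control (1.1), in which all particles pull at every instant, for an arbitrarily long time. The main new estimate, given by Lemmas 4.1 and 4.2, bounds the accumulated effect of positive temperature near a kink, uniformly in time and for exponentially many particles.

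Section 2 collects preliminary facts. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $\odot$ for the component-wise product, $\|\cdot\|$ for the Euclidean norm and $e_l$ for the coordinate vectors. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $\xi^i=x^i(0)$ and $\gamma=1/(2\sqrt d)$.

## 2 Preliminaries

In all cases below, $g$ is locally Lipschitz in $x$, locally uniformly in $t$. The coefficients of (1.1) grow at most linearly, so there is a unique global strong solution. When the initial data are random, we condition on them.

**Proposition 2.1** ([12], [19, Sections 3.2 and 4.1]). *Let $Z_l(t)=\exp(-(\lambda+\sigma^2/2)t+\sigma W_l(t))$. Then*

$$x^j(t)-x^i(t)=Z(t)\odot(\xi^j-\xi^i),\qquad \mathbb E\|x^j(t)-x^i(t)\|^2=e^{-(2\lambda-\sigma^2)t}\|\xi^j-\xi^i\|^2 .$$

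*If $2\lambda>\sigma^2$, all particles converge almost surely to a common limit $x_\infty$.*

The proof uses only that $(w_j)$ is an adapted probability vector, so it applies to both algorithms.

We will follow one *reference particle* $a=x^i$, and write $\zeta_j=x^j-a$ and $s_j=\|\zeta_j\|$. Then

$$
\mathrm da=\lambda(m-a)\,\mathrm dt-\sigma(m-a)\odot\mathrm dW,\qquad m-a=\sum_jw_j\zeta_j,\qquad\|m-a\|^2\le\sum_jw_js_j^2 .
\tag{2.1}
$$

**Lemma 2.2.** *With $g_j=g(x^j,t)$, one has $\sum_jw_jg_j\le\min_jg_j+\beta^{-1}\log N$.*

*Proof.* The left side equals $-\beta^{-1}\log\sum_je^{-\beta g_j}-\beta^{-1}\sum_jw_j\log w_j$. The first term is at most $\min_jg_j$, and the entropy is at most $\log N$. ∎

Call a set of unit vectors *spanning* if, for every unit vector $z$, it contains some $u$ with $u\cdot z\ge\gamma$. The set $\{\pm e_l\}$ is spanning.

**Lemma 2.3.** *There are absolute constants $c_0,C_0$ with $c_0C_0\ge1$ such that $n\ge C_0d$ independent uniform unit vectors are spanning with probability at least $1-e^{-c_0n}$.*

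*Proof.* For uniform $u$ we have $\mathbb E(u\cdot z)^2=1/d$ and $\mathbb E(u\cdot z)^4\le3/d^2$. By the Paley–Zygmund inequality and symmetry, each cap $\{u\cdot z\ge\gamma\}$ has measure at least $3/32>1/11$.

We use the net theorem [3]. For a class of VC dimension at most $k$ and $n\ge\max\{k,8/\tau\}$, an i.i.d. sample of size $n$ misses some member of measure greater than $\tau$ with probability at most $2(2en/k)^k2^{-\tau n/2}$. Apply it to caps, with $k=d+1$ and $\tau=1/11$. ∎

**Lemma 2.4.** *Let $\mathcal M$ be a continuous local martingale, $\tau$ a stopping time, and $\theta,x,\Gamma>0$. Put $X=\mathcal M-\theta\langle\mathcal M\rangle$. Then*

$$\mathbb P\big\{\langle\mathcal M\rangle_\tau\le\Gamma,\ X_t-X_s\ge x\text{ for some }s\le t\le\tau\big\}\le\frac{2\theta^2\Gamma}{e^{2\theta x}-1-2\theta x}.$$

*Proof.* Let $R_t=X_t-\min_{s\le t}X_s$ and $F(r)=e^{2\theta r}-1-2\theta r$. Since $F'(0)=0$ and $F''/2-\theta F'=2\theta^2$, the process $F(R)-2\theta^2\langle\mathcal M\rangle$ is a local martingale. Stop it when $R$ reaches $x$ or $\langle\mathcal M\rangle$ exceeds $\Gamma$. ∎

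## 3 Convergence Analysis of the SCBO Algorithm

### 3.1 Initial Data and Parameters

**Assumption 3.1.** The function $\tilde f$ is of class $C^{2,1}$ on $\mathbb R^d\times(0,\mu_0]$, and $\tilde f(x,\mu)\to f(x)$ as $\mu\downarrow0$. Each $\tilde f(\cdot,\mu)$ attains its minimum, and we put $G(x,\mu)=\tilde f(x,\mu)-\min\tilde f(\cdot,\mu)$. There are $p\in(0,1]$ and $\kappa,\eta,\ell,\varrho>0$ such that, for all $\mu\in(0,\mu_0]$:

1. $|\partial_\mu\tilde f|\le\kappa\mu^{p-1}$ and $\nabla_x^2\tilde f\preceq\eta\mu^{p-2}I$ on $\mathbb R^d$.
2. The set $S_\mu=\{x:G(x,\mu)\le\ell\mu^p\}$ is convex and has diameter at most $\varrho\mu$, and $\tilde f(\cdot,\mu)$ is convex on it.
3. $G(0,\mu_0)\le\ell\mu_0^p/4$.

The first item is a global form of the bounds in [19], with $p=1-q$. It implies

$$|\tilde f(x,\mu)-f(x)|\le\kappa\mu^p/p.\tag{3.1}$$

Let $\omega\in[0,1]$ be any number such that $\partial^2_{ll}\tilde f\ge\omega\eta\mu^{p-2}$ on $S_\mu$ for all $l$ and $\mu$. The choice $\omega=0$ is always allowed. Define

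$$\chi=\eta\varrho^2/\ell,\qquad\nu=1+2\kappa/\ell .$$

Evaluating $G$ at a boundary point of $S_\mu$ shows that $\chi\ge2$.

Given $\varepsilon,\delta\in(0,1)$, set

$$
\mu_1=\frac12\min\Big\{\mu_0,\Big(\frac{\varepsilon}{\ell+2\kappa/p}\Big)^{1/p}\Big\},\qquad
M=256\,d\chi\nu\log\frac{16\nu\mu_0}{\delta\mu_1},\qquad T=\frac M\lambda,\qquad\alpha=\frac{\lambda}{256\,d\chi\nu}.
$$

We use the schedule

$$\mu(t)=\mu_1+(\mu_0-\mu_1)e^{-\alpha t},\qquad0\le t\le6T.\tag{3.2}$$

After time $6T$, it may decrease to $0$ in any $C^1$ manner.

Let $k_*=\lceil6M\rceil$ and $R_k=2^k\varrho\mu_1e^{-M}$ for $0\le k\le k_*$. We consider two initial swarms.

- **(S1)** The origin and all points $\pm R_ke_l$. Here $N=1+2d(k_*+1)$.
- **(S2)** $N=\lceil C(k_*+2)(d+\log(k_*/\delta))\rceil$ independent copies of $Ru$. Here $u$ is a uniform unit vector, $R$ is independent of $u$ and uniform on $\{0,R_0,\dots,R_{k_*}\}$, and $C$ is a large absolute constant.

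We will use that $e^{M/20}$ exceeds each of $d,\chi,M,N,1/\delta$ and $\mu_0/\mu_1$.

### 3.2 Error Estimation

**Theorem 3.2.** *Let Assumption 3.1 hold, use the schedule (3.2), and let $\beta\ge100M\log N/(\ell\mu_1^p)$. Take either (S2) with $\sigma=0$, or (S1) with*

$$\sigma^2\le c\lambda\max\Big\{\frac{\delta}{\chi M},\ \frac{\omega}{\log(M/\delta)}\Big\},\tag{3.3}$$

*where $c\le1/8$ is a small absolute constant. Then the SCBO algorithm satisfies*

$$\mathbb P\{f(x_\infty)-f_{\min}\le\varepsilon\}\ge1-\delta .$$

*Proof.* With $\mu=\mu(t)$, write $V=\ell\mu^p$, $L=\eta\mu^{p-2}$ and $D=\varrho\mu$. Thus $LD^2=\chi V$.

*Step 1: geometry of the swarm.* For (S1), let $\mathcal E$ be the event that $\sigma|W_l(t)|\le(\lambda t+M)/4$ for all $l$ and $t\ge0$. The line-crossing formula for Brownian motion and $\sigma^2\le\lambda/8$ give $\mathbb P(\mathcal E^c)\le2de^{-M}\le\delta/4$.

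For (S2), let $\mathcal E$ be the event that some particle starts at $0$ and that the directions on each sphere of radius $R_k$ are spanning. Chernoff's bound and Lemma 2.3 give $\mathbb P(\mathcal E^c)\le\delta/4$.

Take a particle starting at $0$ as the reference particle $a$. On $\mathcal E$, we have $Z_l(t)\le e^{M/4-3\lambda t/4}$ for all $t$, and $Z_l(t)\ge e^{-2M}$ for $t\le T$. Also $e^{3M}\le R_{k_*}/(\varrho\mu_1)\le e^{13M/4}$. Hence

$$s_j(t)\le\varrho\mu_1e^{7M/2-3\lambda t/4}.\tag{3.4}$$

Put $s=\gamma D/(4\chi)$. For $t\le T$, these bounds give $Z_lR_0\le s\le Z_lR_{k_*}$. In both cases of the theorem, multiplication by $Z$ preserves the direction of every $\xi^j$. Therefore, for every $t\le T$ and every unit vector $z$, some $j$ satisfies

$$s/2\le s_j\le s,\qquad\zeta_j\cdot z\ge\gamma s_j.\tag{3.5}$$

*Step 2: an Itô inequality.* Let $H=G(a,\mu)/V$, so that $H(0)\le1/4$. Let $\tau$ be the smaller of $6T$ and the first time at which $H=3/4$. We work on $\mathcal E$ and up to time $\tau$.

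Write $\nabla=\nabla_x\tilde f(a,\mu)$ and $\Delta_j=\tilde f(x^j,\mu)-\tilde f(a,\mu)$. Since $a$ is a particle, $\min_j\Delta_j\le0$. The Hessian bound gives $\|\nabla\|^2\le2LG\le2LV$.

If $H\ge1/4$, convexity on $S_\mu$ gives $\|\nabla\|\ge V/(4D)$. Applying (3.5) with $z=-\nabla/\|\nabla\|$ yields an index $j$ with $\Delta_j\le-s_j\gamma V/(4D)+Ls_j^2/2\le-s_j\gamma V/(8D)$. Thus

$$\min_j\Delta_j\le-\frac{V}{256\,d\chi}\qquad\text{if }t\le T\text{ and }H\ge1/4.\tag{3.6}$$

Let $J=\{j:x^j\in S_\mu\}$. For $j\notin J$ we have $\Delta_j\ge V/4$, so $w_j\le e^{-\beta V/4}\le e^{-25M}$. By (3.4),

$$\sum_{j\notin J}w_j\big(s_j/D+s_j^2/D^2\big)\le e^{-M}.\tag{3.7}$$

Define

$$B=V^{-1}\sum_{j\in J}w_j(\Delta_j-\nabla\cdot\zeta_j),\qquad\Theta=L\|m-a\|^2/V .$$

Convexity gives $B\ge0$. By (2.1) and (3.7), $\Theta\le2\chi$. For (S1), each $\zeta_j$ is parallel to an axis, so $\Delta_j-\nabla\cdot\zeta_j\ge\omega Ls_j^2/2$ for $j\in J$. In that case,

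$$B\ge\tfrac\omega2\big(\Theta-\chi e^{-M}\big).\tag{3.8}$$

Since $\Delta_j>0$ outside $J$, Lemma 2.2 and (3.7) give

$$\frac{\nabla\cdot(m-a)}V\le\frac{\min_j\Delta_j}V+\frac{\log N}{\beta V}-B+\chi e^{-M}.$$

The minimum of $\tilde f(\cdot,\mu)$ is locally Lipschitz in $\mu$, with derivative at most $\kappa\mu^{p-1}$ in absolute value. The variation of $\mu$ therefore contributes at most $\nu|\dot\mu|/\mu$ to the drift of $H$. Itô's formula gives

$$
\mathrm dH\le\Big(\frac{\nu|\dot\mu|}\mu+\frac{\lambda\min_j\Delta_j}V\Big)\mathrm dt+\lambda\Big(\frac{\log N}{\beta V}+2\chi e^{-M}\Big)\mathrm dt+\mathrm d\mathcal N,
\tag{3.9}
$$

where $\mathcal M$ is a local martingale and

$$\mathrm d\mathcal N=\mathrm d\mathcal M+\big(\tfrac12\sigma^2\Theta-\lambda B-\lambda\chi e^{-M}\big)\mathrm dt,\qquad\mathrm d\langle\mathcal M\rangle\le2\sigma^2\Theta\,\mathrm dt .$$

The second term of (3.9) has integral at most $1/8$ over $[0,6T]$.

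*Step 3: the noise.* We claim that, outside a further event of probability $\delta/4$, all increments of $\mathcal N$ on $[0,\tau]$ are at most $1/8$. On $\mathcal E$ we have $\langle\mathcal M\rangle_\tau\le\Gamma:=24\sigma^2\chi T$.

Suppose first that $\sigma^2\le c\lambda\delta/(\chi M)$, so $\Gamma\le24c\delta$. Apply Lemma 2.4 with $\theta=1$ and $x=1/16$. Outside probability $256\Gamma$, the increments are at most $1/16+5\Gamma/4$. This proves the claim for small $c$.

Otherwise, let $\theta=C\log(M/\delta)$ with $C$ large, and choose $c$ so that $\sigma^2\le\omega\lambda/(8\theta)$. Then (3.8) gives $\mathrm d\mathcal N\le\mathrm d\mathcal M-\theta\,\mathrm d\langle\mathcal M\rangle$. Since $\Gamma\le3M^2$, Lemma 2.4 with $x=1/16$ again proves the claim.

*Step 4: confinement.* Fix $t\le\tau$, and let $t'$ be the last time in $[0,\min\{t,T\}]$ at which $H\le1/4$. Between $t'$ and $\min\{t,T\}$, the first term of (3.9) is nonpositive, by (3.6) and $|\dot\mu|/\mu\le\alpha$. After time $T$, its integral is at most

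$$\nu\log(\mu(T)/\mu_1)\le\nu\mu_0e^{-\alpha T}/\mu_1\le1/16 .$$

Hence $H(t)\le\frac14+\frac1{16}+\frac18+\frac18=\frac9{16}$. It follows that $\tau=6T$ and $H(6T)\le9/16$.

*Step 5: the consensus state.* By (3.4), $\max_js_j(6T)\le\varrho\mu_1e^{-M}$. Conditionally on any past up to time $6T$ with this property, Proposition 2.1 and (2.1) give

$$\mathbb E\|x_\infty-a(6T)\|\le3\sqrt N\varrho\mu_1e^{-M}.$$

Outside probability $\delta/4$, this distance is at most $D/(10\sqrt\chi)=\sqrt{V/L}/10$, with all quantities evaluated at $6T$. The gradient and Hessian bounds then give $G(x_\infty,\mu(6T))\le V$. Since $\mu(6T)\le2\mu_1$, (3.1) yields

$$f(x_\infty)-f_{\min}\le(\ell+2\kappa/p)(2\mu_1)^p\le\varepsilon.\qquad∎$$

**Corollary 3.3.** *Let $f\in\mathcal C(d,A)$ and $\tilde f(x,\mu)=\mathbb Ef(x+\mu X)$, where $X$ is standard Gaussian. Then Theorem 3.2 applies with parameters depending only on $d,A,\varepsilon,\delta$ and $\lambda$, and*

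$$M=O\big(d^{3/2}A^2\log(2A/(\varepsilon\delta))\big).$$

*The swarm size is $O(dM)$ for (S1) and $O(M(d+\log(M/\delta)))$ for (S2).*

*Proof.* The Gaussian smoothing (see [17]) is convex and satisfies $|\partial_\mu\tilde f|\le A\sqrt d$. For a unit vector $u$,

$$u^{\mathsf T}\nabla_x^2\tilde f\,u=\mu^{-1}\mathbb E\big[(\nabla f(x+\mu X)\cdot u)(X\cdot u)\big]\le A/\mu .$$

Take $p=1$, $\kappa=A\sqrt d$, $\eta=A$, $\ell=12\kappa$ and $\mu_0=2A/\kappa$. By (3.1), $G$ differs from $f-f_{\min}$ by at most $2\kappa\mu$. Hence $G(0,\mu_0)\le3\kappa\mu_0=\ell\mu_0/4$, and $S_\mu$ lies within distance $14\kappa\mu$ of $x^*$. Assumption 3.1 thus holds with $\varrho=28\kappa$, which gives $\chi\le66A^2\sqrt d$ and $\nu=7/6$. ∎

Taking $A=C_*d^4$ and $\delta=0.1$ gives the last two rows of Table 1.

## 4 Lower Bounds without Smoothing

### 4.1 Estimates near a Ridge

Fix a point $z$ and a unit vector $v$. Put $P=I-vv^{\mathsf T}$ and $\rho(x)=\|P(x-z)\|$, the distance to the line $z+\mathbb Rv$. In this subsection we run the CBO algorithm with any $\beta>0$ and

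$$f=A\rho+\varphi,\qquad\varphi\text{ 1-Lipschitz},\qquad A\ge8,\qquad N\le e^d,\qquad\sigma^2\le\lambda/8.\tag{4.1}$$

We assume that the offsets from the reference particle are transversal to the line:

$$\|P\zeta_j(t)\|\ge s_j(t)/2\qquad\text{for all }j\text{ and }t.\tag{4.2}$$

Lengths will be measured in the unit $b=1/(\beta A)$. Set

$$r=\rho(a)/b,\qquad r_j=\rho(x^j)/b,\qquad y_j=s_j/b,\qquad U_j=\beta\big(f(x^j)-f(a)\big).$$

Then

$$|U_j-(r_j-r)|\le y_j/A,\qquad|U_j|\le2y_j.\tag{4.3}$$

We have $2P(a-z)\cdot\zeta_j=\rho(x^j)^2-\rho(a)^2-\|P\zeta_j\|^2$, and the Itô correction of $\rho(a)^2$ is at most $\sigma^2\|m-a\|^2$. By (2.1) and (4.2),

$$\mathrm d(r^2)\le\lambda\sum_jw_j\big(r_j^2-r^2-y_j^2/8\big)\,\mathrm dt+\mathrm d\mathcal M,\tag{4.4}$$

where $\mathcal M$ is a local martingale that vanishes if $\sigma=0$.

Lemma 2.2 would bound the effect of temperature by a constant per unit time. That is not enough, because a widely spread swarm takes arbitrarily long to collapse. We use instead

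$$\Psi=\sum_j\frac1{1+y_j},\qquad Y=\sum_j\frac{y_j}{(1+y_j)^2},\qquad q=\frac Y\Psi\le1,\qquad k=\#\{j:y_j\le1\}\ge1 .$$

**Lemma 4.1.** *One has $q\ge\frac13\min\{1,Y/k\}$ and $\mathbb E\int_0^\infty\lambda q\,\mathrm dt\le2\log N\le2d$.*

*Proof.* The first claim follows from $\Psi\le k+2Y$. By Proposition 2.1, each $y_j$ is either always zero or always positive, and

$$\mathrm d(y_j^2)=-(2\lambda-\sigma^2)y_j^2\,\mathrm dt+2\sigma b^{-2}\sum_l\zeta_{j,l}^2\,\mathrm dW_l .$$

The function $\psi(x)=1/(1+\sqrt x)$ is convex, and $y^2\psi'(y^2)=-y/(2(1+y)^2)$. Thus $\Psi$ has drift at least $(2\lambda-\sigma^2)Y/2$ and quadratic variation rate at most $\sigma^2Y^2$. The drift of $\log\Psi$ is therefore at least

$$(2\lambda-\sigma^2)q/2-\sigma^2q^2/2\ge\lambda q/2 .$$

Its martingale part has bounded quadratic variation rate, and $0\le\log\Psi\le\log N$. Taking expectations proves the second claim. ∎

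**Lemma 4.2.** *At every time,*

$$\sum_jw_jy_j\le\sum_jw_jy_j^2+Cq.\tag{4.5}$$

*If $K\ge d^2$ and $r\le K$, then also*

$$\sum_jw_j\big(r_j^2-r^2-y_j^2/8\big)\le\frac{4K}A\sum_jw_jy_j-\frac1{16}\sum_jw_jy_j^2+CK^{3/2}q.\tag{4.6}$$

*Proof.* The reference particle has $U_j=0$, and the $k$ particles with $y_j\le1$ have $|U_j|\le2$. Hence

$$w_j\le e^{-U_j}\min\{1,e^2/k\}.\tag{4.7}$$

It follows that $\sum_{y_j\le1}w_jy_j\le C\min\{1,Y/k\}\le Cq$, which gives (4.5).

Put $X_j=r_j^2-r^2$. Call $j$ *bad* if $r_j-r>2y_j/A$ and $X_j>y_j^2/16$. If $j$ is not bad, then $X_j\le4Ky_j/A+y_j^2/16$, because $A\ge8$. It therefore suffices to prove that $\sum_{\rm bad}w_jX_j\le CK^{3/2}q$.

For bad $j$, (4.3) gives $0<r_j-r\le2U_j$. Consequently

$$X_j\le4U_j(K+U_j)\le4KU_j(1+U_j),\qquad y_j\le8\sqrt K(1+U_j).\tag{4.8}$$

We claim that

$$U_j(1+U_j)e^{-U_j}\le C\sqrt K\,\frac{y_j}{(1+y_j)^2}.$$

For $y_j\le1$ this follows from $U_j\le2y_j$. For $y_j>1$ it follows from $y_j/(1+y_j)^2\ge1/(4y_j)$ and the second bound in (4.8). Together with (4.7), this gives

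$$\sum_{\rm bad}w_jX_j\le CK^{3/2}\,Y/k .$$

For a second bound, split the sum at $U_j=4d$. Use $\sum_jw_j\le1$ below that level, and use $w_j\le e^{-U_j}$ and $N\le e^d$ above it. By (4.8),

$$\sum_{\rm bad}w_jX_j\le C(Kd+d^2)\le CK^{3/2}.$$

The two bounds and the first claim of Lemma 4.1 complete the proof. ∎

**Proposition 4.3.** *There is an absolute constant $C_1\ge4096$ with the following property. Assume (4.1) and (4.2), and let $K\ge C_1d^2$, $A\ge128K$ and $r(0)\le K/10$. Then*

$$\mathbb P\{\|x_\infty-a(0)\|\le40K^2b\}\ge0.9 .$$

*In particular, the bound always holds when $\sigma=0$.*

*Proof.* Let $\tau$ be the first time at which $r=K$. Since $4K/A\le1/32$, (4.4)–(4.6) give, up to time $\tau$,

$$\mathrm d(r^2)\le-\frac\lambda{32}\sum_jw_jy_j^2\,\mathrm dt+C\lambda K^{3/2}q\,\mathrm dt+\mathrm d\mathcal M .$$

The stopped process $\mathcal M$ is a martingale, by Proposition 2.1. For large $C_1$, Lemma 4.1 yields

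$$K^2\,\mathbb P\{\tau<\infty\}+\frac1{32}\mathbb E\int_0^\tau\lambda\sum_jw_jy_j^2\,\mathrm dt\le\frac{K^2}{100}+CK^{3/2}d\le\frac{K^2}{50}.$$

Write $a(\infty)=x_\infty$. By (2.1), (4.5) and the Itô isometry,

$$
\frac{\mathbb E\|a(\tau)-a(0)\|}b\le\mathbb E\int_0^\tau\lambda\sum_jw_jy_j\,\mathrm dt+\Big(\sigma^2\,\mathbb E\int_0^\tau\sum_jw_jy_j^2\,\mathrm dt\Big)^{1/2}\le K^2+Cd+K\le3K^2 .
$$

Markov's inequality bounds the probability of failure by $1/50+3/40<0.1$. ∎

### 4.2 Arbitrary Initial Swarms

Common component-wise noise never changes the signs of the coordinates of $x^j-x^i$. This lets us secure (4.2) for all time.

**Theorem 4.4.** *Let $C_*$ be a sufficiently large absolute constant, and let $d$ be sufficiently large. Let $\beta\ge1$, $\sigma^2\le\lambda/8$ and $N\le e^{d/100}$. For every initial swarm with $\|\xi^1\|\le1$, there is $f\in\mathcal C(d,C_*d^4)$ for which the CBO algorithm satisfies*

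$$\mathbb P\{f(x_\infty)-f_{\min}\ge1/2\}\ge0.9 .$$

*The function depends on the swarm, but not on $\beta,\lambda,\sigma$ or $W$.*

*Proof.* Let $\varsigma^j\in\{\pm1\}^d$ be the sign vector of $\xi^j-\xi^1$, with arbitrary signs at zero coordinates. For uniform $\varsigma\in\{\pm1\}^d$, Hoeffding's inequality gives $\mathbb P\{|\varsigma\cdot\varsigma^j|>d/2\}\le2e^{-d/8}$. Hence some $\varsigma$ satisfies $|\varsigma\cdot\varsigma^j|\le d/2$ for all $j$.

Put $v=\varsigma/\sqrt d$ and $a=x^1$. Since $Z_l>0$, the sum $\sum_lv_l\zeta_{j,l}(t)$ always has at most $3d/4$ positive terms and at most $3d/4$ negative terms. By the Cauchy–Schwarz inequality, $|v\cdot\zeta_j|\le\sqrt{3/4}\,s_j$. This is (4.2).

Let $A=C_*d^4/2$ and

$$f(x)=A\|P(x-\xi^1)\|+|v\cdot(x-\xi^1)-1| .\tag{4.9}$$

Then $f\in\mathcal C(d,C_*d^4)$, with $x^*=\xi^1+v$. Apply Proposition 4.3 with $z=\xi^1$ and $K=C_1d^2$. With probability at least $0.9$,

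$$\|x_\infty-\xi^1\|\le\frac{40C_1^2d^4}{\beta A}\le\frac12 .$$

On this event, $f(x_\infty)-f_{\min}\ge\|x_\infty-x^*\|\ge1/2$. ∎

### 4.3 Rotation-Invariant Initial Data

In (4.9) the ridge passes through an initial particle. We now show that a noise-free rotation-invariant swarm also fails on an objective fixed before the swarm is drawn.

Write $\xi^j=R_ju_j$, where the $u_j$ are independent uniform unit vectors, independent of the radii. Condition on the radii and relabel so that $R_1\le\dots\le R_N$. Put $v=e_1$ and $n_0=\lceil C_0d\rceil$. Let $\mathcal G$ be the event that

- $|u_i\cdot u_j|\le1/4$ for $i\ne j$, and $|u_j\cdot v|\le1/4$ for all $j$;
- every $n_0$ consecutive vectors among $u_1,\dots,u_N$ are spanning.

The cap estimate $\mathbb P\{u\cdot v\ge t\}\le e^{-dt^2/2}$ [1] and Lemma 2.3 give

$$\mathbb P(\mathcal G^c)\le2N^2e^{-d/32}+Ne^{-d}.\tag{4.10}$$

On $\mathcal G$, for $i\ne j$,

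$$\|\xi^j-\xi^i\|^2\ge\tfrac38(R_i+R_j)^2,\qquad|v\cdot(\xi^j-\xi^i)|\le\tfrac14(R_i+R_j).\tag{4.11}$$

When $\sigma=0$, (4.2) therefore holds for every choice of reference particle.

**Proposition 4.5.** *There is an absolute constant $C_2$ with the following property. Assume (4.1), $\sigma=0$ and $A\ge C_2d^2$. On $\mathcal G$, for every $i$ and $t_0\ge0$,*

$$\|x_\infty-x^i(t_0)\|\le C_2d^{3/2}\rho(x^i(t_0))+C_2d^4/(\beta A).$$

*Proof.* Take $a=x^i$, and suppose first that $K:=2r(t_0)\ge C_1d^2$. Define

$$\Pi(t)=\lambda\int_{t_0}^t\sum_jw_jy_j\,\mathrm ds .$$

This bounds the distance travelled by $a$, in units of $b$. Let $t_1\le\infty$ be the first time at which $r\in\{K/4,K\}$ or $\Pi=C_3d^{3/2}K$. The absolute constant $C_3$ is fixed below, and $C_2$ is chosen after it.

For $t\le t_1$, (4.4), (4.6) and Lemma 4.1 give

$$
r(t)^2+\frac\lambda{16}\int_{t_0}^t\sum_jw_jy_j^2\,\mathrm ds\le\frac{K^2}4+\frac{4C_3d^{3/2}K^2}A+CK^{3/2}d\le\frac{K^2}2 .
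\tag{4.12}
$$

In particular, $r$ does not reach $K$. Put $h=\gamma K/16$.

*Claim.* If $\Pi$ increases by $h$ on an interval $I=[t',t'']\subset[t_0,t_1]$, then

$$\lambda\int_I\sum_jw_jy_j^2\,\mathrm dt\ge cK^2/d^2,\tag{4.13}$$

where $c$ does not depend on $C_3$.

Let $n=Cd$ with $C$ large. Call an offset *small* while $y_j\le h/n$. If the offsets that are not small contribute at least $h/2$ to the increase of $\Pi$, the left side of (4.13) is at least $h^2/(2n)$, and the claim holds. So assume that small offsets contribute at least $h/2$.

Every $y_j$ is proportional to $e^{-\lambda t}$, and $\sum_jw_j=1$. Thus a group of offsets whose sizes lie within a factor $Q$ of one another contributes at most $(h/n)(1+\log Q)$ while small. Put $\hat y_j(t)=e^{-\lambda t}R_j/b$, and call $j$ *outer* if $R_j>16R_i/\gamma$. For outer $j$,

$$\zeta_j/b=\hat y_ju_j',\qquad\|u_j'-u_j\|\le\gamma/16,\qquad\hat y_j/2\le y_j\le2\hat y_j .$$

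We divide the small contributions into three groups.

- By (4.11), the nonzero offsets that are not outer lie within a factor $34/\gamma$ of one another. They contribute at most $(h/n)(1+\log(34/\gamma))$.
- Outer offsets with $\hat y_j(t')<h$ satisfy $y_j(t)\le2he^{-\lambda(t-t')}$. They contribute at most $(h/n)(1+\log(2n))$.
- Every remaining contributor belongs to $\mathcal J=\{j\text{ outer}:\hat y_j(t')\ge h,\ \hat y_j(t'')\le h/2\}$, and contributes at most $h/n$.

Hence $|\mathcal J|\ge n/2-2-\log(68n/\gamma)\ge n_0$. The conditions defining $\mathcal J$ restrict $R_j$ to an interval, so its indices are consecutive.

Let $\pi(t)=P(a(t)-z)/b$. By the spanning property, some $j\in\mathcal J$ has $u_j\cdot\pi(t')\le-\gamma\|\pi(t')\|$. Moreover $\|\pi(t')\|\ge K/4$, and $\|\pi(t)-\pi(t')\|\le h$ on $I$. Therefore, on $I$,

$$u_j'\cdot\pi(t)\le-\tfrac{15}4h+\tfrac{33}{32}h\le-2.7h .$$

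On a subinterval of $I$ of length $(\log2)/\lambda$, we have $h/2\le\hat y_j\le h$. There,

$$r_j^2-r^2=2\hat y_j\,u_j'\cdot\pi+\hat y_j^2\|Pu_j'\|^2\le-2h^2 .$$

It follows that $r_j-r\le-h^2/K=-K/(1024d)$. Since $A\ge128\sqrt d$, (4.3) gives $U_j\le-K/(2048d)$. Lemma 2.2 and $K\ge4096d^2$ now give

$$-2\sum_kw_ky_k\le\sum_kw_kU_k\le U_j+d\le-\frac K{4096d}.$$

Jensen's inequality proves (4.13).

By (4.12) and (4.13), there are at most $8d^2/c$ such intervals with disjoint interiors. Thus $\Pi\le(8d^2/c+1)h<C_3d^{3/2}K$ for a suitable $C_3$. Consequently, $a$ travels at most $C_3d^{3/2}Kb$ until $r$ has halved, or over all remaining time if $r$ never halves.

Repeat this argument as long as $2r\ge C_1d^2$. The distances travelled sum to at most $4C_3d^{3/2}\rho(a(t_0))$. Once $2r<C_1d^2$, Proposition 4.3 with $K=5C_1d^2$ bounds the remaining displacement by $Cd^4b$. ∎

**Theorem 4.6.** *Let $C_*$ be a sufficiently large absolute constant, and let $d$ be sufficiently large. Let $\sigma=0$, $\beta\ge1$ and $N\le e^{d/100}$. Let the initial data be i.i.d. with any rotation-invariant law. Then there is a deterministic $f\in\mathcal C(d,C_*d^4)$ for which the CBO algorithm satisfies*

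$$\mathbb P\{f(x_\infty)-f_{\min}\ge1/50\}\ge0.9 .$$

*Proof.* Let $\rho(x)=\|(x_2,\dots,x_d)\|$, $\Lambda=300C_2d^{3/2}$ and $A'=C_*d^4/2$. For $\vartheta\in[-1,1]$, define

$$f_\vartheta(x)=A'\rho(x)+\max\big\{|x_1-\vartheta|,\ \Lambda\rho(x)+2|x_1|-2\big\}.$$

This function belongs to $\mathcal C(d,C_*d^4)$, with minimizer $\vartheta e_1$ and minimum $0$. It does not depend on $\vartheta$ outside the set $\Omega=\{\Lambda\rho(x)+|x_1|<3\}$.

The function $f_\vartheta/(2\Lambda)$ has the form (4.1), with $A=A'/(2\Lambda)\ge C_2d^2$. Replacing $\beta$ by $2\Lambda\beta$ leaves the dynamics unchanged. Thus Proposition 4.5 applies, with last term $C_2d^4/(\beta A')\le1/100$.

Let $\hat x$ be the position of the first particle to lie in $\overline\Omega$, at the first such time, with ties broken by index. If no particle ever lies there, put $\hat x=x_\infty$. By uniqueness of solutions, $\hat x$ does not depend on $\vartheta$. Since $\rho\le3/\Lambda$ on $\overline\Omega$, Proposition 4.5 gives $\|x_\infty-\hat x\|\le1/50$ on $\mathcal G$, for every $\vartheta$.

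On $\mathcal G$, an error below $1/50$ therefore forces $|\hat x_1-\vartheta|\le1/25$. For $\vartheta$ uniform on $[-1,1]$, this has probability at most $1/25$. By (4.10), $\mathbb P(\mathcal G^c)\le1/25$ for large $d$. Hence some fixed $\vartheta$ has success probability at most $2/25$. ∎

## 5 Examples

The following objectives have explicit smoothing functions. In each case $x^*$ minimizes every $\tilde f(\cdot,\mu)$, so $G(0,\mu)\le\eta\mu^{p-2}\|x^*\|^2/2$. If $\|x^*\|\le R$, the third item of Assumption 3.1 then holds with $\mu_0=R\sqrt{2\eta/\ell}$. Swarm sizes refer to (S1), and $\tilde O$ hides the logarithm in $M$.

**Example 5.1** (the ridge). For (4.9), take

$$\tilde f(x,\mu)=A\sqrt{\|P(x-x^*)\|^2+\mu^2}+\sqrt{(v\cdot(x-x^*))^2+\mu^2}.$$

This function is convex, and we may take $p=1$, $\kappa=A+1$, $\eta=A$ and $\ell=1$. On $S_\mu$ both square roots are at most $2\mu$. Hence $\varrho=5$ is admissible, and $\nabla_x^2\tilde f\succeq AP/(8\mu)$ there. Since $P_{ll}=1-1/d\ge1/2$, we may take $\omega=1/16$.

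Thus $N=\tilde O(d^2A^2)$ suffices. For fixed $\varepsilon$ and $\delta$, the gap on the functions (4.9) persists for all $\sigma^2\le c\lambda/\log d$.

**Example 5.2** (a rotated multimodal function). Let $Q$ be any orthogonal matrix, put $y=Q(x-x^*)$, and let

$$f(x)=\sum_{l=1}^d\big(|y_l|+1-\cos\pi y_l\big),\qquad\tilde f(x,\mu)=\sum_{l=1}^d\Big(\sqrt{y_l^2+\mu^2}+1-e^{-\pi^2\mu^2/2}\cos\pi y_l\Big).$$

Up to a constant factor and the change of variables, $f$ is the first test function of [19]. It has infinitely many local minimizers.

Since $\pi^2\mu e^{-\pi^2\mu^2/2}<2$, we may take $p=1$, $\kappa=3d$ and $\eta=3$. With $\ell=1/250$, the set $S_\mu$ lies in the cube $\{|y_l|\le\mu/10\text{ for all }l\}$. On this cube each summand has second derivative at least $0.97/\mu$. Indeed, the cosine is nonnegative if $\mu\le5$, and its contribution is below $0.01/\mu$ in absolute value if $\mu>5$.

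Assumption 3.1 follows, with $\chi=25$, $\nu=O(d)$ and $\omega=0.3$. Hence $N=\tilde O(d^3)$ suffices, with a swarm that does not depend on $Q$.

**Example 5.3** (a non-Lipschitz function). Let $Q\in\mathbb R^{n\times d}$ have full column rank, put $y=Q(x-x^*)$, and let $0<p<1$. Take

$$f(x)=\sum_{l=1}^n|y_l|^p,\qquad\tilde f(x,\mu)=\sum_{l=1}^n(y_l^2+\mu^2)^{p/2}.$$

Here $\kappa=np$ and $\eta=p\|Q\|^2$. With $\ell=(5/4)^{p/2}-1\ge p/9$, the set $S_\mu$ lies in the polytope $\{|y_l|\le\mu/2\text{ for all }l\}$. On it, each summand has second derivative at least $0.48\,p\mu^{p-2}$.

Assumption 3.1 follows, with $\chi\le17\operatorname{cond}(Q)^2$ and $\nu\le1+18n$. Hence $N=\tilde O(nd^2\operatorname{cond}(Q)^2)$ suffices.

## 6 Conclusions

On convex objectives with a sharp minimum and Lipschitz constant of order $d^4$, the SCBO algorithm succeeds with polynomially many suitably placed particles. For $\beta\ge1$, the CBO algorithm needs exponentially many in the settings of Theorems 4.4 and 4.6. The positive result bounds the error with high probability, and it covers some nonseparable multimodal and non-Lipschitz objectives.

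The results have several limits. They concern continuous time and exact evaluation of the smoothing function. The successful swarms have exponentially large radius, and the polynomial exponents have not been optimized. The objective in Theorem 4.4 depends on the initial swarm, while Theorem 4.6 requires $\sigma=0$. We do not know whether Theorem 4.6 holds with noise, or whether a similar gap exists when the particles have independent noises.

## References

1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
2. Beyer, H.-G.: On the performance of $(1,\lambda)$-evolution strategies for the ridge function class. IEEE Trans. Evol. Comput. 5, 218–235 (2001)
3. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36, 929–965 (1989)
4. Bonandin, S., Riedl, K., Veneruso, S.: Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654 (2025)
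5. Bonandin, S., Riedl, K., Veneruso, S.: Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205 (2026)
6. Byeon, J., Ha, S.-Y., Won, J.-H.: Discrete consensus-based optimization. arXiv:2403.03430 (2024)
7. Carrillo, J.A., Jin, S., Li, L., Zhu, Y.: A consensus-based global optimization method for high dimensional machine learning problems. ESAIM Control Optim. Calc. Var. 27, S5 (2021)
8. Fiedler, C., Roith, T.: Consensus-based optimization for linearly separable functions. arXiv:2609.01317 (2026)
9. Fornasier, M., Klock, T., Riedl, K.: Consensus-based optimization methods converge globally. SIAM J. Optim. 34, 2973–3004 (2024)
10. Garmanjani, R., Vicente, L.N.: Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization. IMA J. Numer. Anal. 33, 1008–1028 (2013)
11. Golovin, D., Karro, J., Kochanski, G., Lee, C., Song, X., Zhang, Q.: Gradientless descent: high-dimensional zeroth-order optimization. In: ICLR (2020)
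12. Ha, S.-Y., Jin, S., Kim, D.: Convergence of a first-order consensus-based global optimization algorithm. Math. Models Methods Appl. Sci. 30, 2417–2444 (2020)
13. Hazan, E., Levy, K.Y., Shalev-Shwartz, S.: On graduated optimization for stochastic non-convex problems. In: ICML (2016)
14. Herty, M., Huang, H., Kouhkouh, H.: Convergence of time-discrete finite particle consensus based optimization in Hilbert spaces. arXiv:2608.23066 (2026)
15. Kolda, T.G., Lewis, R.M., Torczon, V.: Optimization by direct search: new perspectives on some classical and modern methods. SIAM Rev. 45, 385–482 (2003)
16. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
17. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. 17, 527–566 (2017)
18. Pinnau, R., Totzeck, C., Tse, O., Martin, S.: A consensus-based model for global optimization and its mean-field limit. Math. Models Methods Appl. Sci. 27, 183–204 (2017)
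19. Wei, J., Bian, W.: A smoothing consensus-based optimization algorithm for nonsmooth nonconvex optimization. arXiv:2501.06804 (2025)
20. Wei, J., Bian, W.: Smoothing iterative consensus-based optimization algorithm for nonsmooth nonconvex optimization problems with global optimality. arXiv:2501.07401 (2025)
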